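# Internet Computing: How Long Does Eventual Correctness Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a master that, in each round, sends a task to $n$ workers chosen from a pool of $N$. Every worker is altruistic or malicious, and replies independently with its own fixed probability. Christoforou, Fernández Anta, Georgiou and Mosteiro showed that a reputation mechanism eventually obtains only correct results, with minimal auditing, if some altruistic worker is always available. We determine how far this guarantee can be improved to a bound on the convergence time, the last round in which the master lacks a correct result from the workers or needs extra auditing. For their mechanism, with tied votes settled by a coin, this time can have infinite mean. If at least $k$ altruistic workers are always available, $n\ge2$ and $N>2nk$, the best worst-case mean over all mechanisms is
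$$\Theta\big((N/(nk))^{n/(n-1)}\big),$$
with absolute constants. The lower bound uses only altruistic workers. The upper bound rests on a renewal inequality for sampling without replacement. For unbounded pools of independently drawn altruistic workers, we also determine the minimax expected time of the last round with no reply, to within one round.

## 1 Introduction

Volunteer computing platforms such as BOINC [1] run on machines that the project does not control. Such a machine may return a wrong result, or none. The usual defense is for a master to give each task to several workers and occasionally to audit them by computing the task itself.

Repeated interaction lets the master aim for *eventual correctness*: from some round on, it always obtains the correct result while auditing with minimum probability. This goal, and the time needed to reach it, were studied in [3] for a fixed team of rational workers that always reply. Reputation was added in [4] to handle malicious workers. Christoforou, Fernández Anta, Georgiou and Mosteiro [5] then let the master select $n$ workers per round from a pool of $N$ partially available ones. Their analysis treats altruistic and malicious workers. Call a worker *perfect* if it is altruistic and always available. They prove that a perfect worker is necessary, and that it is sufficient under their Linear and Exponential reputations. For their Boinc reputation they find a paradox: partially available workers can prevent eventual correctness when they are altruistic, but not when they are malicious.

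These theorems give no time bound. The effect of pool size on convergence is examined in [5] by simulation, and we know of no later bound for this model.

Selecting workers resembles a bandit problem. Keeping an arm until its first failure goes back to Robbins [10], and was analyzed for infinitely many arms by Berry et al. [2]. Those works count the failures of single arms. Here we need the *last time* at which all $n$ selected workers fail together, which can be late even when failures are very few.

**Our contributions.** Consider pools of altruistic and malicious workers, at least $k\ge1$ of them perfect. Let $n\ge2$ and $M=N/(nk)$.

- We show that the guarantee of [5] cannot be strengthened to a bound on the expected convergence time of the same mechanism. If tied votes are settled by a coin, the expectation is infinite on one fixed pool. For $n\ge3$, it is unbounded over pools of a given size under any rule for tied votes (Observations 1 and 2).
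- We prove that, for $M>2$, every mechanism needs expected time at least $M^{n/(n-1)}/16$ on some pool of altruistic workers (Theorem 1).
- We give a mechanism with expected time at most $1+1400M^{n/(n-1)}$. It knows neither $k$ nor the availabilities, and it never accepts a wrong result. Its tail bound, of order $t^{-(n-1)}$, has the best possible exponent (Theorem 2).
- We deduce that a quantitative form of the paradox of [5] is unavoidable. With $n=2$ and one perfect worker, linear time suffices if the others are malicious, while quadratic time can be necessary if they are altruistic (Corollary 1).
- For unbounded pools of independently drawn altruistic workers, we show that our selection rule is minimax, to within one round, for the expected last round with no reply. It is exactly minimax when perfect workers are rare enough (Theorem 3).

## 2 Model

***Master-Worker Framework.*** We use the model of [5]. In each round $r=1,2,\dots$, the master selects $n<N$ workers and sends them a task with a unique correct result. A selected worker $i$ replies with probability $d_i>0$, independently of everything else. Otherwise it *misses*. A round is *silent* if nobody replies.

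***Worker types.*** Altruistic workers reply correctly. Malicious workers reply incorrectly, all with the same value. As in the theorems of [5], there are no rational workers, so payoffs play no role. We write $\mathcal P(N,k)$ for the set of pools of $N$ workers of which at least $k$ are perfect, and we put $M=N/(nk)$.

***Mechanisms and Auditing.*** An audit gives the master the correct result. The audit probability is always at least a constant $p_{\mathcal A}^{min}\in(0,1)$. A *mechanism* is any randomized rule that uses what the master has seen to select workers, set the audit probability, and choose the reply to accept if there is no audit. The audit probability may depend on the replies of the current round. Section 3 shows that forbidding this costs our mechanism at most a factor of two in time.

***Convergence Time.*** A round is *good* if its audit probability is $p_{\mathcal A}^{min}$ and the reply chosen for acceptance exists and is correct. Otherwise it is *bad*. Eventual correctness requires all rounds from some point on to be good. The *convergence time* $T$ is the last bad round, and $T_0$ is the last silent round. Each is $0$ if there is no such round. Silent rounds are bad, so $T\ge T_0$.

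***Reputation.*** We write REP for Algorithm 1 of [5] with Linear or Exponential reputation. The reputation of worker $i$ is $\rho_i=\rho_{rs_i}\rho_{tr_i}$, where
$$\rho_{rs_i}=\frac{\text{number of replies of }i+1}{\text{number of selections of }i+1}.$$
An altruistic worker has $\rho_{tr_i}=1$. A malicious worker caught in $c$ audits has $\rho_{tr_i}=1/(c+1)$ under Linear, and $\rho_{tr_i}=\varepsilon^c$ under Exponential, where $0<\varepsilon<1$.

REP selects the $n$ workers of highest reputation, breaking ties uniformly at random. It chooses the value whose senders have the largest total $\rho_{tr}$. Ties in this vote are left unspecified in [5] and are settled by a coin in [4]. The rule by which REP updates its audit probability will not matter.

## 3 Seniority-based Mechanism

The master keeps $n$ numbered seats and a queue of untried workers. A seated worker is a *veteran* if it was also seated in the previous round.

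**Algorithm 1: Master's Algorithm**

```
1  arrange the pool in a uniformly random queue
2  for r = 1, 2, ... do
3      fill the vacant seats, in increasing order, from the queue
4      send the task to the seated workers and collect the replies
5      if some veteran replied then
6          v := its reply; audit with the minimum probability
7      else
8          audit with probability 1; v := the computed result
9      accept v
10     dismiss every seated worker that did not return v
```

Once the queue is empty, vacant seats stay vacant. The master can pad its selection to size $n$ with dismissed workers, whose replies it ignores.

By induction, $v$ is always correct: a veteran returned the correct result in the previous round, so it is altruistic. Hence a round is bad exactly when no veteran replies. In particular, round 1 is bad.

***Tenures.*** Put $q_i=1-d_i$ if worker $i$ is altruistic, and $q_i=1$ if it is malicious. Once seated, the worker stays for a *tenure* of $X_i\ge1$ rounds, where
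$$\Pr[X_i>x]=(1-q_i)^x\qquad(x=0,1,2,\dots)$$
and $0^0=1$. Perfect workers have $X_i=\infty$. We regard the tenures as drawn in advance, independently of each other and of the queue.

***Fixing the audit probability in advance.*** Suppose the audit probability must be set before the replies arrive. When no veteran replies, the master can ignore the newcomers' replies, select the same team in the next round, and audit that round with probability 1. It then dismisses the veterans and judges the newcomers by the audited round. The successive teams have the same distribution as before, and each bad round becomes two rounds. Thus $T$ at most doubles, although the first of the two rounds may yield no result.

## 4 Analysis

We begin with three limitations of REP, which hold for both reputation types. *The proofs of the observations and of Theorem 3 are in the Appendix.*

**Observation 1.** *Let $2\le n<N$, and let tied votes be settled by a fair coin. There are a pool in $\mathcal P(N,1)$ and a constant $c>0$ for which REP has $\Pr[T>t]\ge c/\sqrt t$ for all $t\ge1$. In particular, $\mathbb E[T]=\infty$.*

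A malicious worker that misses its first task waits with reputation $1/2$ and full voting weight. An altruistic worker of availability $1/2$ keeps it waiting for the duration of a random walk excursion.

**Observation 2.** *Let $3\le n<N$. Under any rule for tied votes, the expected convergence time of REP is unbounded over $\mathcal P(N,1)$.*

**Observation 3.** *Let $N\ge8n$ be even. On some pool in $\mathcal P(N,N/2)$, REP has $\mathbb E[T]\ge16^{-n}\lfloor N/(4n)\rfloor$.*

The cause here is that REP ranks an untried worker as highly as one with a long flawless record.

***Lower Bound.*** We now consider arbitrary mechanisms. The hard pools consist of workers that miss rarely enough to be slow to tell from perfect ones, but often enough that a whole team will sometimes miss.

Fix $0<\delta<1$. Let $B_{r,\ell}$, for $r\ge1$ and $1\le\ell\le n$, be independent bits, each equal to 1 with probability $\delta$. Let $\sigma_t$ be the first row $r\ge t$ consisting only of ones, and let $L_t$ be the number of ones in rows $1,\dots,\sigma_t$.

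**Lemma 1.** *Suppose that a random set $\Pi$ of workers is perfect, and that all others are altruistic with availability $1-\delta$. Suppose that every fixed set of at most $j$ workers avoids $\Pi$ with probability at least $p(j)$. Then every mechanism satisfies $\Pr[T_0\ge t]\ge\mathbb E[p(L_t)]$ for all $t\ge1$.*

*Proof.* Generate the execution by letting the $\ell$-th worker selected in round $r$ miss exactly when it is outside $\Pi$ and $B_{r,\ell}=1$. With the same bits and the same coins of the master, run a *reference execution* in which $\Pi$ is empty. If necessary, extend the mechanism arbitrarily to all histories.

Let $D$ be the set of workers that miss in rounds $1,\dots,\sigma_t$ of the reference execution. Then $|D|\le L_t$, and $(D,L_t)$ is independent of $\Pi$. If $D\cap\Pi=\emptyset$, the two executions agree through round $\sigma_t$, which is silent. ∎

**Theorem 1.** *The following hold for every mechanism, with pools in $\mathcal P(N,k)$ that contain only altruistic workers.*

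*(a) If $n\ge2$ and $M>2$, some pool has $\mathbb E[T]\ge M^{n/(n-1)}/16$.*

*(b) If $n\ge1$ and $M\ge4$, then for each integer $t>M/8$ some pool has*
$$\Pr[T\ge t]\ge\frac14\min\left\{1,\frac{(M/8)^n}{t^{n-1}}\right\}.$$

*Proof.* Let $\Pi$ be a uniformly random set of $k$ workers. It suffices to prove each bound on average over $\Pi$. By the union bound, Lemma 1 applies with $p(j)=\max\{0,1-j/(nM)\}$.

(a) Wald's identity gives $\mathbb E[L_t]=n\delta(t-1+\delta^{-n})$. Choose $\delta=(2/M)^{1/(n-1)}<1$. Then
$$\Pr[T\ge t]\ge1-\frac{\delta(t-1)+\delta^{1-n}}{M}=\frac12-\frac{\delta(t-1)}M.$$
Summing the positive parts over $t\ge1$ gives
$$\mathbb E[T]\ge\int_0^{M/(2\delta)}\Big(\frac12-\frac{\delta x}M\Big)dx=\frac M{8\delta}\ge\frac{M^{n/(n-1)}}{16}.$$

(b) Choose $\delta=M/(8t)$. Conditioning a row not to be all ones lowers its expected sum. Hence, for $t\le r<2t$,
$$\mathbb E[L_t\mid\sigma_t=r]\le n\delta(r-1)+n\le n(M/4+1)\le nM/2.$$
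It follows that
$$\Pr[T\ge t]\ge\tfrac12\Pr[\sigma_t<2t]=\tfrac12\big(1-(1-\delta^n)^t\big)\ge\tfrac14\min\{1,t\delta^n\}.\qquad∎$$

Part (b) explains the assumption $n\ge2$. With $n=1$ and $N\ge4k$, no mechanism has bounded expected convergence time.

***Upper Bound.*** In a bad round of Algorithm 1, all seats lose their occupants at almost the same time. We must therefore show that the dismissals from a seat cannot concentrate near a given late round, whatever the availabilities are.

Renewal theory for sampling without replacement was developed by Neyman [8]. We need a bound at a single time, with no assumption that individual tenures are small. The proof replaces a random order by independent sampling, as in Owen's formula for the Shapley value [9]. It also uses Kingman's inequality [7]: if a random walk from 0 has i.i.d. steps of mean $-\mu<0$ and finite variance $V$, then its supremum has expectation at most $V/(2\mu)$.

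**Lemma 2.** *Arrange $m$ workers, at least one of them perfect, in uniformly random order. Let $S_j$ be the sum of the first $j$ tenures. For every integer $t\ge1$ and every $s>0$,*
$$\sum_{j=1}^m e^{-sj}\Pr[S_j=t]\le\frac{32}{st}.$$

*Proof.* Number the workers so that $0=q_1\le q_2\le\dots\le q_m$. For $0<\theta<1$, let $A$ contain each worker independently with probability $\theta$. Define
$$S=\sum_{i\in A}X_i,\qquad g(\theta)=\Pr[S=t],\qquad G(\theta)=\Pr[S>t].$$
Put $w_i=(1-q_i)^{t-S}$ if $S\le t$, and $w_i=0$ otherwise. Then $1\ge w_1\ge\dots\ge w_m\ge0$.

*Step 1: two identities.* For every integer $x\ge1$,
$$x\Pr[X_i=x]=\sum_{y=1}^x\Pr[X_i=y](1-q_i)^{x-y}.$$
Condition on a set $A$ containing $i$ and on all tenures other than $X_i$. The identity shows that $X_i\mathbf 1_{\{S=t\}}$ and $w_i$ have the same conditional mean. Summing over $i\in A$ gives
$$t\,g(\theta)=\mathbb E\sum_{i\in A}w_i.\tag{1}$$

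Let $S_{-i}$ be the sum of the tenures in $A\setminus\{i\}$. Differentiating with respect to each worker's inclusion probability gives
$$G'(\theta)=\sum_i\Pr[S_{-i}\le t<S_{-i}+X_i]\ge0.$$
The $i$-th term equals $\mathbb E[w_i\mid i\notin A]$, so
$$(1-\theta)G'(\theta)=\mathbb E\sum_{i\notin A}w_i.\tag{2}$$

*Step 2: comparing the two sums.* Put $\lambda=2\theta/(1-\theta)$. Let $\xi_i=1$ for $i\in A$ and $\xi_i=-\lambda$ otherwise. Let $Z$ be the maximum of $0$ and the sums $\xi_2+\dots+\xi_l$ for $2\le l\le m$.

If $1\in A$, then $S=\infty$ and all $w_i$ vanish. Otherwise $\xi_1w_1\le0$, and summation by parts, with $w_{m+1}=0$, gives
$$\sum_i\xi_iw_i\le\sum_{l=2}^m(w_l-w_{l+1})(\xi_2+\dots+\xi_l)\le Z.$$
The $\xi_i$ are i.i.d. with mean $-\theta$ and variance $\theta(1+\theta)^2/(1-\theta)$. Kingman's inequality yields $\mathbb E[Z]\le2/(1-\theta)$. Since $Z$ is independent of the event $1\notin A$, we get $\mathbb E\sum_i\xi_iw_i\le2$. By (1) and (2), this says
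$$t\,g(\theta)\le2\theta G'(\theta)+2.$$
As $G$ is nondecreasing with values in $[0,1]$,
$$\int_0^xg(\theta)\,d\theta\le\frac{4x}t\qquad(0\le x\le1).\tag{3}$$

*Step 3: returning to the random order.* Conditioning on $|A|$ gives
$$g(\theta)=\sum_j\binom mj\theta^j(1-\theta)^{m-j}\Pr[S_j=t].$$
Fix $h\ge1$ and put $x=\min\{1,2(h+1)/(m+2)\}$. The function $(m+1)\binom mj\theta^j(1-\theta)^{m-j}$ is a probability density on $[0,1]$ with mean $(j+1)/(m+2)$. For $j\le h$, Markov's inequality shows that it has mass at least $1/2$ on $[0,x]$. Interpreting terms with $j>m$ as zero, we obtain from (3)
$$\sum_{j\le h}\Pr[S_j=t]\le2(m+1)\frac{4x}t\le\frac{32h}t.$$
Finally, with $z=e^{-s}$,
$$\sum_jz^j\Pr[S_j=t]=(1-z)\sum_{h\ge1}z^h\sum_{j\le h}\Pr[S_j=t]\le\frac{32z}{(1-z)t}\le\frac{32}{st}.\qquad∎$$

**Theorem 2.** *Let $2\le n<N$ and $k\ge1$. On every pool in $\mathcal P(N,k)$, Algorithm 1 is eventually correct and never accepts a wrong result. Its expected number of bad rounds is at most $1+2M$, and*
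$$\mathbb E[T]\le1+1400\,M^{n/(n-1)},\qquad\mathbb E\big[(T-1)^{n-1}\big]\le(64N/k)^n.$$
*In particular, $\Pr[T>t]\le(64N/k)^n/t^{n-1}$ for every integer $t\ge1$.*

*Proof.* Correctness of the accepted results was shown in Section 3. Let $K$ be the number of workers ahead of the first perfect worker in the queue. Their tenures are almost surely finite, so a perfect worker is eventually seated. Every later round is good, which proves eventual correctness.

We have $\Pr[K\ge h]\le(1-k/N)^h$. Thus $K$ is stochastically dominated by an exponential variable of mean $N/k$. With $Y=e^{kK/(2N)}$, it follows that
$$\mathbb E[K]\le N/k,\qquad\mathbb E[Y]\le2.\tag{4}$$

*Step 1: the pattern of a bad round.* Let $r\ge2$ be bad. No perfect worker was seated in round $r-1$, so the queue was nonempty and all seats were occupied. Each of these occupants either was dismissed in round $r-1$, or missed and was dismissed in round $r$.

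Each bad round $r\ge2$ therefore accounts for $n$ dismissals among the first $K$ workers, and each dismissal is counted at most twice. So there are at most $1+2K/n$ bad rounds, and by (4) their expected number is at most $1+2M$.

Let $j_\ell\ge1$ be the number of occupants of seat $\ell$ during rounds $1,\dots,r-1$. Their tenures sum to some $t_\ell\in\{r-1,r\}$. Call $(\mathbf j,\mathbf t)$ the *pattern* of round $r$, and write $J_r=|\mathbf j|=\sum_\ell j_\ell$. These occupants are the first $J_r$ workers in the queue, and $J_r\le K$.

*Step 2: the probability of a pattern.* Cut the front of the queue into consecutive blocks of lengths $j_1,\dots,j_n$. Let $\pi(\mathbf j,\mathbf t)$ be the probability that block $\ell$ has total tenure $t_\ell$ for every $\ell$. We claim that
$$\Pr[r\text{ is bad with pattern }(\mathbf j,\mathbf t)]\le\pi(\mathbf j,\mathbf t).\tag{5}$$
Indeed, specify for each seat $\ell$ its sequence of $j_\ell$ occupants and their tenures $x_i$, with total $t_\ell$. This determines when each of them was seated, and hence their order in the queue. The specification thus has probability at most
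$$\frac{(N-|\mathbf j|)!}{N!}\prod_i\Pr[X_i=x_i].$$
The sum of these expressions over all specifications is $\pi(\mathbf j,\mathbf t)$, proving (5).

Now fix $k-1$ perfect workers and delete them from the queue. The reduced queue is uniformly ordered, is independent of the deleted positions, and still contains a perfect worker. Define $\pi'$ and the partial sums $S'_j$ for the reduced queue, with $\pi'=0$ if the blocks do not fit. The event defining $\pi$ occurs exactly when the deleted workers avoid the first $|\mathbf j|$ positions and the event defining $\pi'$ occurs. Since $|\mathbf j|\le N$,
$$\pi(\mathbf j,\mathbf t)\le\Big(1-\frac{k-1}N\Big)^{|\mathbf j|}\pi'(\mathbf j,\mathbf t)\le e^{1-k|\mathbf j|/N}\pi'(\mathbf j,\mathbf t).\tag{6}$$

Condition on the workers and tenures in some initial blocks of the reduced queue, with finite totals. What remains is a uniformly ordered population containing a perfect worker. We may therefore apply Lemma 2 to $j_n$, then to $j_{n-1}$, and so on down to $j_2$. For every $s>0$ this gives
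$$\sum_{\mathbf j}e^{-s|\mathbf j|}\pi'(\mathbf j,\mathbf t)\le\Big(\frac{32}{s(r-1)}\Big)^{n-1}\sum_{j\ge1}e^{-sj}\Pr[S'_j=t_1].\tag{7}$$

*Step 3: summing over rounds.* There are $2^{n-1}$ choices of $t_2,\dots,t_n$. Each value of $t_1$ arises for at most two rounds $r$, and $\sum_{j\ge1}e^{-sj}\le1/s$. Combining (5)–(7), we obtain
$$\mathbb E\sum_{r\ge2\text{ bad}}(r-1)^{n-1}e^{(k/N-s)J_r}\le\frac{2e\cdot64^{n-1}}{s^n}.\tag{8}$$
Take $s=k/N$ and keep only the term $r=T$, if $T\ge2$. This proves the moment bound, and Markov's inequality gives the tail bound.

For the mean, take $s=nk/(2N)=1/(2M)$. Since $J_r\le K$, the exponential in (8) is at least $Y^{-(n-2)}$. Hence
$$\mathbb E\big[(T-1)^{n-1}Y^{-(n-2)}\big]\le4e\cdot128^{n-1}M^n.$$
Hölder's inequality (not needed for $n=2$) and (4) now give
$$\mathbb E[T-1]\le\big(4e\cdot128^{n-1}M^n\big)^{\frac1{n-1}}\,2^{\frac{n-2}{n-1}}\le512e\,M^{\frac n{n-1}}\le1400\,M^{\frac n{n-1}}.\qquad∎$$

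**Corollary 1.** *Let $n\ge2$ and $N>2nk$. The optimal worst-case expected convergence time over $\mathcal P(N,k)$ is $\Theta(M^{n/(n-1)})$, with absolute constants. The same holds if all workers are required to be altruistic. If instead all workers that are not perfect are malicious, Algorithm 1 has $\mathbb E[T]\le1+M$.*

*Proof.* The first two claims combine Theorems 1(a) and 2. In the last case every finite tenure equals 1, so $T=\lfloor K/n\rfloor+1$, and (4) applies. ∎

For $n=2$, $k=1$ and $N>4$, malicious workers thus cost at most $1+N/2$ rounds in expectation, while altruistic ones can cost any mechanism $N^2/64$.

***Unbounded Pools.*** Suppose now that there are infinitely many workers, all altruistic. Their miss probabilities $q_i$ are drawn independently from an unknown law $\mu$ on $[0,1)$ with $\mu(\{0\})=f$, where $0<f<1$. Expectations include this draw, and Algorithm 1 takes the workers in index order. All replies are correct, so we measure the last silent round $T_0$. Define
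$$\gamma=\sup_{0<\delta<1}\frac{a^n}{(1-y^n)(1-y^n+a^n)},\qquad\text{where }a=\delta(1-f),\quad y=1-\delta f.$$

**Theorem 3.** *Let $n\ge2$. In this model every mechanism has $\sup_\mu\mathbb E[T_0]\ge\gamma$, while for every $\mu$ Algorithm 1 has*
$$\mathbb E[T_0]\le\max\Big\{\gamma,\frac1{1-(1-f)^n}\Big\}\le\gamma+1.$$
*For fixed $n$, the maximum equals $\gamma$ for all sufficiently small $f$, and as $f\to0$,*
$$\gamma\sim\frac{(n-2)^{(n-2)/(n-1)}}{n-1}\,(nf)^{-n/(n-1)}.$$

For example, with two seats the minimax value is asymptotic to $1/(4f^2)$. The proof expresses every pool as a mixture and compares each term with a pool in which all imperfect workers are alike.

***Discussion.*** The order of the optimal convergence time depends on the pool only through the fraction $k/N$ of perfect workers. Growth with the pool size at a fixed fraction, as in Observation 3, is avoidable. The price of partial availability is the factor $M^{1/(n-1)}$, which is at most 2 once $n\ge1+\log_2M$. For $M\ge4$, Theorems 1(b) and 2 also show that $n-1$ is the highest moment of $T$ that any mechanism can bound uniformly over $\mathcal P(N,k)$.

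We have not determined the leading constant for finite pools. Our lower bounds remain valid when rational workers are also allowed, but our upper bounds do not cover such workers.

## Appendix

## A Omitted Proofs

**Proof of Observation 1.** Worker 1 is perfect. Worker 2 is altruistic with availability $1/2$, and workers $3,\dots,n$ are altruistic with availability $3/4$. The other $N-n$ workers are malicious with availability $1/2$.

With positive probability, in each of the first $N-n$ rounds the team consists of workers $1,\dots,n-1$, who reply, and an untried malicious worker, who misses. These selections are possible because all those workers have the maximum reputation 1. Condition on this event. Every altruistic worker now has reputation 1, and every malicious worker has $\rho=1/2$ and $\rho_{tr}=1$.

For each altruistic worker, consider the walk given by its subsequent replies minus its subsequent misses. While this walk is nonnegative, the worker's reputation exceeds $1/2$. The walk of worker 2 stays nonnegative for $t$ steps with probability
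$$\binom t{\lfloor t/2\rfloor}2^{-t}\ge\frac1{2\sqrt t}.$$
Each walk of workers $3,\dots,n$ stays nonnegative forever with probability $2/3$. The walks are independent. So, with probability at least $(2/3)^{n-2}/(2\sqrt t)$, no malicious worker is selected in the next $t$ rounds.

Almost surely, a malicious worker is selected again at some time. Otherwise worker 2 would be selected forever, and by recurrence its reputation would fall below $1/2$, a contradiction.

In the first such round worker 1 is also selected, since its reputation is higher. Given the past and the team, with probability at least $\frac12\,4^{-(n-2)}$ the only replies come from worker 1 and one malicious worker. Both have voting weight 1, so the coin then makes the round bad with probability $1/2$. Multiplying these probabilities proves the claim. ∎

**Proof of Observation 2.** Let worker 1 be perfect, let worker 2 be malicious with availability $\delta$, and let all others be malicious with availability 1.

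Almost surely worker 2 is selected infinitely often. Otherwise its reputation would stay at a positive value, while some other malicious worker would be selected infinitely often. Since $p_{\mathcal A}^{min}>0$, that worker would be caught infinitely often and its reputation would tend to 0. This contradicts the selection rule.

Thus worker 2 eventually replies, and the round of its first reply has expectation at least $1/\delta$. In that round its voting weight is 1. Since $n\ge3$, another malicious worker also replies, with positive weight. The wrong value has weight greater than 1 and the correct value has weight at most 1, so the round is bad. Hence $\mathbb E[T]\ge1/\delta$, for arbitrary $\delta>0$. ∎

**Proof of Observation 3.** Let half of the workers be perfect, and let the others be altruistic with availability $1/2$. In round $r=\lfloor N/(4n)\rfloor$, at least $N/4$ imperfect workers are still untried and have reputation 1. The team is a uniformly random $n$-subset of the workers of reputation 1. It contains only imperfect workers with probability at least $((N/4-n)/N)^n\ge8^{-n}$. Round $r$ is therefore silent with probability at least $16^{-n}$. ∎

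**Proof of Theorem 3.** Under Algorithm 1 the workers arrive i.i.d., so we may give each seat its own independent queue. Let $u_t$ be the probability that a given seat has a dismissal in round $t$. Round $t$ is silent with probability $u_t^n$, and after a silent round the process starts afresh. Hence $\Pr[T_0=t]=u_t^n\Pr[T_0=0]$ for $t\ge1$. Since $T_0$ is almost surely finite,
$$\mathbb E[T_0]=\frac{\sum_{t\ge1}t\,u_t^n}{1+\sum_{t\ge1}u_t^n}.\tag{9}$$

*Lower bound.* Let $\mu_\delta$ have mass $f$ at $0$ and mass $1-f$ at $\delta$. For this law $u_t=ay^{t-1}$, so (9) is the expression in the definition of $\gamma$.

Lemma 1 applies to $\mu_\delta$ with $p(j)=(1-f)^j$. We show that it holds with equality for Algorithm 1. In the reference execution no worker misses twice, so $|D|=L_t$. If $D$ meets $\Pi$, let $r\le\sigma_t$ be the first round in which a member of $\Pi$ misses in the reference execution. The real execution agrees with it before round $r$, and has a perfect worker seated from round $r$ on. It therefore has no silent round at or after $t$.

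Thus Algorithm 1 minimizes $\Pr[T_0\ge t]$ under $\mu_\delta$ for every $t$. Summing over $t$ and taking the supremum over $\delta$ proves the lower bound.

*Upper bound.* We first write $(u_t)$ as a mixture of geometric sequences. Representations of this kind go back to Kaluza [6], and we include a proof. On $L^2(\mu)$, let $v(q)=\sqrt q$, let $Q$ be multiplication by $1-q$, and let $H\phi=Q\phi+\langle v,\phi\rangle v$. A tenure equals $x$ with probability $\langle v,Q^{x-1}v\rangle$. Expanding $\langle v,H^{t-1}v\rangle$ gives one product of such terms for each sequence of tenures with sum $t$. Hence $u_t=\langle v,H^{t-1}v\rangle$.

The operator $H$ is bounded, self-adjoint and positive semidefinite. By the spectral theorem, $u_t=\int x^{t-1}d\eta(x)$ for a finite measure $\eta$ on $[0,\infty)$. The expected number of dismissals from a seat is $\sum_tu_t=b$, where $b=(1-f)/f$. So $\eta$ is concentrated on $[0,1)$, and there is a probability measure $\nu$ with
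$$u_t=b\int(1-x)x^{t-1}\,d\nu(x).$$

Let $c$ be the maximum in the statement. By (9), the inequality $\mathbb E[T_0]\le c$ is equivalent to
$$\sum_{t\ge1}(t-c)u_t^n\le c.\tag{10}$$
Writing $y=(x_1\cdots x_n)^{1/n}$, the left side equals
$$\int b^n\prod_{\ell=1}^n(1-x_\ell)\,\psi(y)\,d\nu(x_1)\cdots d\nu(x_n),\qquad\psi(y)=\frac1{(1-y^n)^2}-\frac c{1-y^n}.$$
The interchange of sum and integral is valid because $\sum_tu_t^n<\infty$.

It suffices to bound the integrand by $c$, which is immediate if $\psi(y)\le0$. If $\psi(y)>0$, then
$$\frac1{1-y^n}>c\ge\frac1{1-(1-f)^n},$$
so $y=1-\delta f$ for some $0<\delta<1$. Two applications of the AM–GM inequality give
$$\prod_\ell(1-x_\ell)\le\Big(1-\frac1n\sum_\ell x_\ell\Big)^n\le(1-y)^n.$$
Since $b(1-y)=\delta(1-f)=a$, the integrand is at most $a^n\psi(y)$. This is the left side of (10) for the law $\mu_\delta$. It is at most $c$, because under $\mu_\delta$ we have $\mathbb E[T_0]\le\gamma\le c$. This proves (10).

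Letting $\delta\to1$ in the definition of $\gamma$ gives $\gamma\ge1/(1-(1-f)^n)-1$. Hence $c\le\gamma+1$.

*Asymptotics.* Fix $n$ and let $f\to0$. Uniformly in $\delta$, we have $a^n\sim\delta^n$ and $1-y^n\sim nf\delta$. Substituting $z=\delta^{n-1}/(nf)$ gives
$$\gamma\sim(nf)^{-n/(n-1)}\sup_{0<z<1/(nf)}\frac{z^{(n-2)/(n-1)}}{1+z}.$$
For small $f$, the supremum is attained at $z=n-2$ if $n\ge3$, and is approached as $z\to0$ if $n=2$. This gives the stated constant. Finally, $1/(1-(1-f)^n)\sim1/(nf)=o(\gamma)$, so $c=\gamma$ for all sufficiently small $f$. ∎
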